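# Lower Bounds for Labelling Fair Clusters in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

In, Li and Wu gave a one-pass algorithm for fair k-MEDIANS whose space is near-linear in $k$. It keeps a coreset, which yields good centers and their cost. We show that this space bound cannot be extended to the clustering itself, given as a rule that labels each record using only that record and the final memory. With $k\ge3$ clusters, $G\ge2$ groups and $n\ge\mathrm{poly}(Gk)$ records, every finite approximation ratio needs $\Omega(Gk^2\log n)$ bits, even on a line. For fixed $k\ge2$, every fixed ratio below $3-2/k$ needs $\Omega(n)$ bits in general metrics. Conversely, in a known finite metric and with unrestricted time, every fixed ratio above $3-2/k$ is achievable in space $Gk^2$ up to polylogarithmic factors.

In Euclidean space, for $k$ a power of two and $\varepsilon$ below an absolute constant, ratio $1+\varepsilon$ needs $k^{\Omega(1/\varepsilon)}$ bits, already in dimension $O(\varepsilon^{-2}\log k)$. Our main tool shows that sets whose sizes can be predicted from a short message must lie near a low-dimensional subspace.

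## 1 Introduction

We study fair k-MEDIANS [5] in the formulation used by In, Li and Wu [10]. The input consists of $n$ points of a metric space $(M,\rho)$, each belonging to some of the groups $G_1,\dots,G_g$. A clustering $C_1,\dots,C_k$ is $(\alpha,\beta)$-*fair* when every count $|C_i\cap G_j|$ lies in $[\alpha_{ij},\beta_{ij}]$. Its cost with centers $a_1,\dots,a_k$ is $\sum_i\sum_{x\in C_i}\rho(x,a_i)$, and OPT denotes the least cost of a fair clustering.

In, Li and Wu [10] reduced the size of assignment-preserving coresets from quadratic to near-linear in $k$. They deduced a streaming algorithm whose space is near-linear in $Gk$, where $G$ is the number of group combinations that occur. The optimal assignment-preserving coreset size is now known. It is $\Theta(k\varepsilon^{-2}\log N)$ in $N$-point metrics [15] and $\tilde\Theta(k\varepsilon^{-2}\min\{\sqrt k,\varepsilon^{-1}\})$ in Euclidean space [14].

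These results concern centers and costs, whereas the problem asks for a clustering. Without constraints the difference is immaterial, since each point goes to its nearest center. With constraints, fairness is a property of the assignment, and the centers do not specify it. It is natural to hope that a summary of similar size could also tell every point where to go. Esfandiari, Mirrokni and Zhong [8] obtain such a description for Euclidean capacitated clustering, but allow capacities to be exceeded by a factor $1+\eta$.

**Our Contributions** We show that exact fairness rules this out. The quadratic dependence on $k$ that [10] removes for centers and costs is necessary for labels, at every approximation ratio. In general metrics the space jumps from polylogarithmic to linear in $n$ at the ratio $3-2/k$. In Euclidean space no $(1+\varepsilon)$-approximation has space polynomial in $k$, $1/\varepsilon$, the dimension and $\log n$. The lower bounds tolerate additive violations polynomial in $n$, far more than the constant violations common in fair clustering [3]. We know of no earlier lower bound specific to producing labels in this model.

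### 1.1 Preliminaries

The $t$-th *record* of an insertion-only stream consists of its position $t$, a point $x_t\in M$, and its *profile*, the set of groups containing it. There are $G$ possible profiles. Positions are included because a fair clustering may have to separate coincident points. The metric and the parameters $n,k,\alpha,\beta$ are fixed in advance and can be consulted for free.

**Definition 1.1** (Labelling algorithm)**.** A *labelling algorithm* reads the stream once. Its final memory determines $k$ centers and a *rule* mapping every possible record to $[k]$. It is a $(\lambda,v)$-labelling algorithm if, on every stream that admits a fair clustering, with probability at least $2/3$ the rule gives a clustering of cost at most $\lambda\cdot\mathrm{OPT}$ such that

$$\alpha_{ij}-v\le |C_i\cap G_j|\le\beta_{ij}+v\quad\text{for all } i,j.$$

A *fractional* labelling algorithm may map records to probability vectors on $[k]$. Counts and costs are then extended linearly, so the rule describes a transportation matrix.

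The rule treats each record separately. Our results do not apply to a second pass that updates counters while labelling. They also do not contradict [10], whose algorithm maintains a coreset.

The lower bounds are in bits and allow free public randomness. The upper bounds are in words, each holding a counter, a point or a distance. Running time is unrestricted throughout.

### 1.2 Our Results

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $k\ge3$, $G\ge2$ and $n\ge(Gk)^C$, there are constraints on $G$ disjoint groups for which every $(\lambda,n^{0.4})$-labelling algorithm with $\lambda<\infty$ uses $\Omega(Gk^2\log n)$ bits. The points lie in $\{0,\dots,k\}\subset\mathbb R$.*

The next two bounds hold even for fractional rules.

**Theorem 2.** *For every $k\ge2$ and $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds. Let $m,B\ge1/c$ be integers with $k\mid m$, and let $n=2mB$. Require each cluster to contain $n/(2k)$ records from each of two disjoint groups. In some metric on $(k+1)m$ points, every fractional $(3-2/k-\varepsilon,\ cn/\sqrt m)$-labelling algorithm uses at least $cm-O(\log n)$ bits.*

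For constant $B$ this gives $\Omega(n)$ bits, even when the violation is a small multiple of $\sqrt n$.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $k\ge2$ be a power of two and let $0<\varepsilon\le\varepsilon_0$. There are $d=O(\varepsilon^{-2}\log k)$, $n=2^{O(d)}$ and constraints on two disjoint groups for which every fractional $(1+\varepsilon,n^{0.99})$-labelling algorithm uses $k^{\Omega(1/\varepsilon)}$ bits. The points lie in $\{-1,0,1\}^d$, and centers may lie anywhere in Euclidean $\mathbb R^d$.*

The factor $Gk^2$ and the ratio $3-2/k$ are both optimal.

**Theorem 4.** *Let $M$ have $N$ points and nonzero distances in $[1,\Delta]$, and let $\varepsilon\in(0,1/2)$. For all constraints, including overlapping groups, there is a $(3-2/k+\varepsilon,0)$-labelling algorithm using $Gk^2(\varepsilon^{-1}\log(nN\Delta))^{O(1)}$ words. For a fractional rule, $k^2$ can be replaced by $k$.*

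**Corollary 5.** *For points in $[\Delta]^d$ with Euclidean distance and $\varepsilon\in(0,1/2)$, there is a $(1+\varepsilon,0)$-labelling algorithm using $G\,(k/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}(d\log(nd\Delta))^{O(1)}$ words.*

Thus, for fixed $\varepsilon$, the Euclidean space bound is polynomial in $k$, and its exponent must grow as $\varepsilon\to0$. We do not close the gap between the exponents $\Omega(1/\varepsilon)$ and $\tilde O(1/\varepsilon^2)$. The absolute constants in Theorem 3 are very small and have not been optimized.

## 2 Technical Overview

In each lower bound Alice holds a prefix of the stream and sends the memory to Bob, who appends a suffix. Bob can evaluate the resulting rule on any record that Alice might have had. Fairness then tells him how many of her records lie in each labelled set. The difficulty is that the algorithm chooses these sets.

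For Theorem 1, Alice places records at about $k/2$ locations. Bob forces one location to be split into about $k/2$ parts of prescribed sizes. Whatever parts are chosen, getting each size right costs $\Omega(\log n)$ bits per group, and Alice must be ready for every location.

For Theorems 2 and 3, Bob's suffix dictates the centers, and a cheap rule must correlate with the nearest-center partition. Lemma 6 shows that a short message can predict the sizes only of sets near a low-dimensional subspace. It remains to show that no such subspace serves many of Bob's choices.

In general metrics a spectral bound suffices. In Euclidean space we average the rule over correlated pairs of a point and a center. This gives a polynomial in the correlation that is bounded by $1$ on $[-1,1]$. Low cost makes it grow quickly near zero, while low dimension bounds it on the complex unit disc. Hadamard's three-circles theorem shows that these properties conflict.

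For the upper bounds, we divide the stream into cells of nearby records and cut each cell into time intervals with exact counts. The intervals grow slowly enough that any $k$ prescribed sizes can be assembled from them.

## 3 Related Work

**Assignments from Streams** The closest earlier result is the algorithm of [8], which uses space $\mathrm{poly}(kd\log\Delta/(\varepsilon\eta))$ and violates capacities by a factor $1+\eta$. Goyal, Jaiswal and Kumar [9] compute constrained partitions in several passes. Coresets built by moving points [18] retain a map from points to representatives, at a size exponential in the dimension. Cohen-Addad et al. [6] prove a linear lower bound for exactly fair clustering in sliding windows, where records expire.

**Techniques** Our notion of rigidity is a bounded $L_2$ relative of Valiant's [19], and its spectral analysis is in the spirit of Lokam [11]. That accurate subset counts reveal much of a database goes back to Dinur and Nissim [7], where the attacker chooses the subsets. Cube slicing appears in small-ball estimates in [17]. Passing from a matrix of small trace norm to a univariate polynomial is an idea of Razborov [16]. The upper bounds adapt online set cover [1], Meyerson's sampling [13], Chen's rings [4] and dimension reduction [12].

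## 4 Proof of Theorem 1

Set $m=\lfloor(k-1)/2\rfloor$, $h=k-1-m$, $\ell=\lfloor n/(Gk^2)\rfloor$ and $v=n^{0.4}$. For large $C$ we have $\ell\ge n^{0.9}$. The first $h$ clusters are *tight*: each must contain exactly $\ell$ records of every group. The other $m+1$ clusters are unconstrained.

For each group $g<G$ and each $j\in[m]$, Alice's prefix has a segment of $4h\ell$ positions. Each position holds a record of group $g$, located independently at $j$ or at $0$ with equal probability. Bob draws $J\in[m]$ uniformly and appends $h\ell$ records of group $G$ at $J$. The length so far is at most $Gk^2\ell$. He pads it to $n$ with records of group $1$ at $0$.

With probability at least $1-Ge^{-h\ell/2}\ge5/6$, every group has at least $h\ell$ records at $J$. Then $\mathrm{OPT}=0$: center the tight clusters at $J$ and the others at $0,\dots,m$. In that case a successful output also has cost zero. Each tight cluster contains a record of group $G$, since $\ell>v$, so all its records lie at $J$.

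By averaging, fix the algorithm's randomness so that it succeeds with cost zero with probability at least $1/2$. Suppose it uses $s$ bits. A message $\mu$ and a value $J=j$ determine a rule. Let $E_j(\mu)$ be the event that, for every $g<G$, this rule sends $\ell\pm v$ of Alice's group-$g$ records at $j$ to each tight cluster.

Fix $\mu$. The count for $(g,j,i)$ is binomial. Its trials are the positions $t$ of segment $(g,j)$ for which the rule sends the record $(t,j,g)$ to cluster $i$. These sets of positions are disjoint, so all the counts are independent. A count of at least $\ell-v$ needs at least $\ell-v$ trials, and every atom of $\mathrm{Bin}(T,1/2)$ is at most $T^{-1/2}$. Each count therefore lies in $\ell\pm v$ with probability at most

$$\frac{2v+1}{\sqrt{\ell-v}}\le n^{-0.04}.$$

For the actual message, $E_J$ holds with probability at least $1/2$. Hence, with probability at least $1/3$ over Alice's input, $E_j$ holds for at least $m/4$ values of $j$. A union bound over messages and subsets of $[m]$ gives

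$$\frac13\le 2^s\,2^m\,n^{-0.01(G-1)hm}.$$

Thus $s=\Omega(Gk^2\log n)$. □

## 5 Proofs of Theorems 2 and 3

Let $U$ be a set of $m$ points. Functions on $U$ carry the inner product $\langle f,f'\rangle=\mathbb E_u f(u)f'(u)$ and its norm $\|\cdot\|$. We write $\|\cdot\|_2$ for the unnormalized Euclidean norm.

**Definition 5.1** (Rigid family)**.** Let $I$ be a random query, and associate a set $\mathcal F_I\subseteq[0,1]^U$ with each of its values. The family is $(r,\theta)$-*rigid* if every linear subspace $V\subseteq\mathbb R^U$ of dimension at most $r$ satisfies

$$\Pr_I\big[\text{some } f\in\mathcal F_I \text{ is within distance } \theta \text{ of } V\big]\le 1/64.$$

Alice's input depends on an integer $B$ and on $\gamma\in(0,1)$. There are $n_0=mB$ *slots* $(u,b)\in U\times[B]$. Draw independent $p_u$ uniformly from $[1-\gamma,1]$. Given $p$, draw independent bits $X_{u,b}$ with means $p_u$. For $S\in[0,1]^{U\times[B]}$, write

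$$\bar S(u)=\frac1B\sum_b S(u,b),\qquad S\cdot X=\sum_{u,b}S(u,b)X_{u,b}.$$

The following lemma, proved in Section 6, is our main tool.

**Lemma 6.** *Let $(\mathcal F_I)$ be $(r,\theta)$-rigid with $r$ even, let $I$ be independent of $X$, and suppose that*

$$v+\sqrt{n_0}\le10^{-3}\gamma\theta B\sqrt m. \tag{1}$$

*Alice sends $s$ bits depending on $X$. From these bits and $I$, Bob computes $S\in[0,1]^{U\times[B]}$ and $y\in\mathbb R$. If with probability at least $1/2$ both $\bar S\in\mathcal F_I$ and $|S\cdot X-y|\le v$, then $s\ge r-2$.*

**The Reduction** Call the two groups red and blue. In both theorems each cluster must contain exactly $\ell=n_0/k$ red records. Alice goes through the slots in a fixed order. For slot $(u,b)$ she inserts a record at $u$, red if $X_{u,b}=1$ and blue otherwise. She sends the memory and the number $e$ of her blue records. Bob appends a suffix determined by $I$ and $e$, containing exactly $e$ red records.

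Let $S_i(u,b)$ be the share of cluster $i$ that the final rule would give to a red record in slot $(u,b)$. Bob can compute these functions, and $\sum_iS_i=1$. He also knows the labels of his own records. So when the algorithm succeeds, he knows each $S_i\cdot X$ to within $v$.

Since $\mathbb Ee=\gamma n_0/2$, we have $e\le3\gamma n_0$ with probability at least $5/6$. It therefore suffices to check (1), rigidity, and the following statement.

> (★) If the algorithm succeeds and $e\le3\gamma n_0$, then $\bar S_i\in\mathcal F_I$ for some $i$.

Bob can find such an $i$ himself, so Lemma 6 then gives a space bound of $r-O(\log n)$.

### 5.1 General Metrics

*Proof of Theorem 2.* Put $\gamma=\varepsilon/300$ and $\theta=\varepsilon/(8k)$. For small $c$, condition (1) holds with $v=cn/\sqrt m$ and $B\ge1/c$.

**The metric.** Let $U=[m/k]\times\mathbb Z_k$. For $I\in[m]$ define a balanced labelling $\tau_I(y,w)=w+\xi_{I,y}$, where the $\xi_{I,y}\in\mathbb Z_k$ are independent and uniform. Put $\eta_{I,j}=\mathbf 1[\tau_I=j]-1/k$.

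For fixed $j$ and $w$, the matrix $(\eta_{I,j}(y,w))_{I,y}$ has independent mean-zero entries in $[-1,1]$. Its operator norm is $O(\sqrt m)$ except with probability $2e^{-m}$ [20, Theorem 4.4.5]. Fix $\xi$ so that this bound holds for all $j,w$. Concatenating over $w$ and summing over $j$ gives, for uniform $I$ and every $f$,

$$\mathbb E_I\sum_j\langle\eta_{I,j},f\rangle^2\le O(k^2/m)\,\|f\|^2. \tag{2}$$

The space $M$ consists of $U$ and points $z_{I,j}$. Set $\rho(u,z_{I,j})=1$ if $\tau_I(u)=j$, and $\rho(u,z_{I,j})=3$ otherwise. All other nonzero distances are $2$. The triangle inequality is immediate.

**Rigidity.** Let $\mathcal F_I$ contain the $f\in[0,1]^U$ with $\langle f,\eta_{I,j}\rangle\ge2\theta$ for some $j$. If such an $f$ is within $\theta$ of $V$, then the projection of $\eta_{I,j}$ on $V$ has norm at least $\theta$, because $\|f\|,\|\eta_{I,j}\|\le1$. Sum (2) over an orthonormal basis of $V$ and apply Markov's inequality. This event has probability $O(k^2\dim V/(m\theta^2))$. So the family is $(r,\theta)$-rigid for an even $r=\Omega(\theta^2m/k^2)$.

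**Proof of (★).** Bob appends $\ell$ records at each of the $k$ points $z_{I,j}$. Any $e$ of them are red and the rest are blue. Each color now has $n_0$ records.

Label Alice's records by $\tau_I$ and Bob's by their locations. Pair her $e$ blue records with his $e$ red ones, and exchange the labels in each pair. The result is fair, so $\mathrm{OPT}\le n_0+4e$.

Now take a successful output. In cluster $i$, let $\mu_i$, $e_i$ and $\nu_i$ be the masses of Alice's red, Alice's blue and Bob's blue records. The constraints give $\nu_i\ge\mu_i-2v-e_i$. Let $\zeta=\max_{i,j}\langle\bar S_i,\eta_{I,j}\rangle$, which is nonnegative because $\sum_j\eta_{I,j}=0$. The cost of cluster $i$ is at least

- $3\mu_i-2n_0(\mathbb E\bar S_i/k+\zeta)$ if its center is some $z_{I,j}$;
- $\mu_i+2\nu_i$ if its center is some $z_{I',j}$ with $I'\ne I$;
- $2(\mu_i-B)+\nu_i$ if its center is in $U$.

In every case it is at least $3\mu_i-2n_0(\mathbb E\bar S_i/k+\zeta)-4v-2B-2e_i$. Summing over $i$, the total cost is at least

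$$(3-2/k-2k\zeta)\,n_0-5e-4kv-2kB.$$

It is also at most $(3-2/k-\varepsilon)n_0+12e$. We have $17e\le0.17\varepsilon n_0$, and $4kv+2kB\le\varepsilon n_0/4$ for small $c$. Hence $\zeta\ge\varepsilon/(4k)=2\theta$, as required. □

### 5.2 Euclidean Space

Let $U=\{\pm1\}^d$ and $H>0$. Say that $f\in[0,1]^U$ *leans towards* $c\in U$ if

$$\mathbb Ef\ge e^{-H}\quad\text{and}\quad\mathbb E_u[f(u)\,(u\cdot c)]\ge0.1\sqrt{Hd}\;\mathbb Ef.$$

The next lemma is proved in Appendix A.

**Lemma 7.** *There is an absolute constant $L$ such that the following holds when $d\ge L^2H$. Let $\dim V\le r$, and let $Q\subseteq U$ have density $\kappa>0$. Suppose that for each $c\in Q$, some $f_c$ within distance $2^{-d/2}$ of $V$ leans towards $c$. Then*

$$1+\sqrt r/\kappa\ \ge\ \exp\big(\sqrt{Hd}/(2L)\big).$$

*Proof of Theorem 3.* Write $k=2^h$, and let $D$ be the largest odd integer at most $(200\varepsilon)^{-2}$. Set

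$$d=hD,\quad H=9h,\quad\gamma=1/1200,\quad\theta=2^{-d/2},\quad B=2^{300d}.$$

Divide the coordinates into $h$ blocks of length $D$. The query is a uniform $c\in U$. For $\sigma\in\{\pm1\}^h$, obtain $c^\sigma$ by multiplying block $j$ of $c$ by $\sigma_j$.

Blue counts are unconstrained. Bob appends $n_0$ records at the origin, of which $e$ are red. He also appends $Wn_0$ blue records at each of the $k$ points $c^\sigma$, where $W=\lceil6\sqrt d/\varepsilon\rceil$. For small $\varepsilon_0$ we have $n=(2+kW)n_0\le2^{302d}$, so $n^{0.99}\le2^{299d}$. As $\theta\sqrt m=1$, condition (1) holds.

**Rigidity.** Let $\mathcal F_c$ contain the functions leaning towards some $c^\sigma$. Each $c^\sigma$ is uniform on $U$. So if rigidity fails, the hypothesis of Lemma 7 holds with $\kappa>1/(64k)$. Since $\sqrt{Hd}=3h\sqrt D=\Theta(\varepsilon^{-1}\log k)$, the family is $(r,\theta)$-rigid for an even $r=k^{\Omega(1/\varepsilon)}$. This dominates $\log n=O(d)$.

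**Proof of (★).** Let $Z(u)=\max_\sigma u\cdot c^\sigma$. This is the sum of the absolute values of the $h$ block inner products. Each block product $Y$ has $\mathbb EY^2=D$ and $\mathbb EY^4\le3D^2$, so $\mathbb E|Y|\ge\sqrt{D/3}$ by Hölder's inequality. Therefore

$$\mathbb EZ\ge\sqrt{hd/3},\qquad\mathbb EZ^2\le hd. \tag{3}$$

Call Alice's records and those at the origin *light*. Let $\Phi$ be the cost of sending each light record to a nearest $c^\sigma$. Then $\Phi\le(\sqrt2+1)\sqrt d\,n_0\le3\sqrt d\,n_0$.

Because $D$ is odd, each $u$ has a unique nearest $c^\sigma$, and by symmetry each $c^\sigma$ is nearest to exactly $\ell$ slots. The red records at the origin are equidistant from all $c^\sigma$ and can fill the red deficits. Hence $\mathrm{OPT}\le\Phi$.

A successful output costs at most $6\sqrt d\,n_0$. By the choice of $W$, every $c^\sigma$ has an output center within distance $\varepsilon$. These $k$ centers are distinct, so we index the clusters by $\sigma$. Move each center to its $c^\sigma$. The light records then cost at most

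$$(1+\varepsilon)\Phi+2\varepsilon n_0\le\Phi+5\varepsilon\sqrt d\,n_0.$$

Distances within $U$ are at most $2\sqrt d$. So sending $u$ to $c^\sigma$ instead of its nearest center adds at least $(Z(u)-u\cdot c^\sigma)/(2\sqrt d)$ to the cost. Define the *loss* of a slot as $\sum_\sigma S_\sigma(u,b)(Z(u)-u\cdot c^\sigma)$. The red slots have total loss at most $10\varepsilon d\,n_0\le0.05\sqrt{hd}\,n_0$.

Every slot has loss at most $2Z(u)$. By Cauchy–Schwarz and (3), the blue slots have total loss at most $2\sqrt{e\,n_0hd}\le0.1\sqrt{hd}\,n_0$. It follows that

$$\sum_\sigma\mathbb E_u\big[\bar S_\sigma(u)\,(u\cdot c^\sigma)\big]\ge\mathbb EZ-0.15\sqrt{hd}\ge0.4\sqrt{hd}.$$

The clusters with $\mathbb E\bar S_\sigma<1/(100k)$ have total mean at most $1/100$. By Cauchy–Schwarz they contribute at most $0.1\sqrt{hd}$ to this sum. Some remaining cluster therefore contributes at least $0.3\sqrt{hd}\;\mathbb E\bar S_\sigma$. Since $1/(100k)\ge e^{-H}$ and $0.3\sqrt{hd}=0.1\sqrt{Hd}$, its function $\bar S_\sigma$ leans towards $c^\sigma$. □

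## 6 Proof of Lemma 6

We first show that fixed, robustly independent counts are hard to guess. We then take a union bound over messages.

**Lemma 8.** *Assume (1). Fix $S_1,\dots,S_q\in[0,1]^{U\times[B]}$ such that each $\bar S_i$ has distance more than $\theta$ from the span of its predecessors. For every $y\in\mathbb R^q$,*

$$\Pr\big[\,|S_i\cdot X-y_i|\le v\text{ for all }i\,\big]\le2\cdot16^{-q}.$$

*Proof.* Let $A$ and $\bar A$ have rows $S_i$ and $\bar S_i$. Put $w=v+\sqrt{n_0}$ and $\Sigma=AA^\top+w^2\,\mathrm{Id}$. Write $AX=B\bar Ap+AY$, where $Y=X-\mathbb E[X\mid p]$.

For a unit vector $\xi\in\mathbb R^q$ we have $\|A^\top\Sigma^{-1/2}\xi\|_2\le1$. Hoeffding's inequality, conditional on $p$, gives

$$\Pr\big[\xi^\top\Sigma^{-1/2}AY>2\sqrt q\big]\le e^{-8q}.$$

The sphere has a $1/2$-net of size at most $5^q$. Hence $\|\Sigma^{-1/2}AY\|_2\le4\sqrt q$ except with probability $5^qe^{-8q}\le16^{-q}$.

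If all $q$ guesses are accurate, then $\|\Sigma^{-1/2}(AX-y)\|_2\le\sqrt q$. Outside the exceptional event, $B\bar Ap$ then lies in the ellipsoid

$$\{x:\|\Sigma^{-1/2}(x-y)\|_2\le5\sqrt q\}.$$

A ball of radius $\sqrt q$ has volume at most $(2\pi e)^{q/2}$, and $\det\Sigma\le(\operatorname{tr}\Sigma/q)^q\le(2w^2)^q$. So the ellipsoid has volume at most $(30w)^q$.

Ball [2] proved that every central section of the unit cube of codimension $q$ has volume at most $2^{q/2}$. By Brunn–Minkowski, parallel sections are no larger. Gram–Schmidt gives $\det(\bar A\bar A^\top)^{1/2}\ge(\theta\sqrt m)^q$. As $p$ is uniform on a cube of side $\gamma$, the density of $B\bar Ap$ is at most $(\sqrt2/(\gamma\theta B\sqrt m))^q$.

By (1), the ellipsoid has probability at most $0.043^q\le16^{-q}$. □

*Proof of Lemma 6.* By averaging, assume that the protocol is deterministic. Draw independent queries $I_1,\dots,I_r$. By Jensen's inequality over $X$, Bob succeeds on all of them with probability at least $2^{-r}$.

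Fix a message, without conditioning $X$ on it, and let $(S_i,y_i)$ be Bob's answer to $I_i$ on that message. Call $i$ *dependent* if $\bar S_i\in\mathcal F_{I_i}$ and $\bar S_i$ is within $\theta$ of the span of $\bar S_1,\dots,\bar S_{i-1}$. Given the earlier queries, this has probability at most $1/64$. So at least $r/2$ indices are dependent with probability at most $2^r64^{-r/2}=4^{-r}$.

Otherwise, if $\bar S_i\in\mathcal F_{I_i}$ for every $i$, some $r/2$ of the answers satisfy the hypothesis of Lemma 8. They are all accurate with probability at most $2\cdot4^{-r}$ over $X$. Summing over messages gives $2^{-r}\le3\cdot2^s4^{-r}$, so $s\ge r-2$. □

## References

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Comput.*, 2009.

[2] K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, LNM 1376, 1989.

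[3] S. Bera, D. Chakrabarty, N. Flores, and M. Negahbani. Fair algorithms for clustering. *NeurIPS*, 2019.

[4] K. Chen. On coresets for k-median and k-means clustering in metric and Euclidean spaces and their applications. *SIAM J. Comput.*, 2009.

[5] F. Chierichetti, R. Kumar, S. Lattanzi, and S. Vassilvitskii. Fair clustering through fairlets. *NeurIPS*, 2017.

[6] V. Cohen-Addad, S. H.-C. Jiang, Q. Yang, Y. Zhang, and S. Zhou. Fair clustering in the sliding window model. *ICLR*, 2025.

[7] I. Dinur and K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.

[8] H. Esfandiari, V. Mirrokni, and P. Zhong. Streaming balanced clustering. arXiv:1910.00788.

[9] D. Goyal, R. Jaiswal, and A. Kumar. Streaming PTAS for constrained k-means. arXiv:1909.07511.

[10] C. W. In, Y. Li, and X. Wu. New coresets for fair clustering. *NeurIPS*, 2026.

[11] S. V. Lokam. Spectral methods for matrix rigidity with applications to size–depth trade-offs and communication complexity. *JCSS*, 2001.

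[12] K. Makarychev, Y. Makarychev, and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. *STOC*, 2019.

[13] A. Meyerson. Online facility location. *FOCS*, 2001.

[14] M. Prabhu, C. Schwiegelshohn, and S. Shyam. The price of capacities for clustering coresets. arXiv:2612.07399.

[15] M. Prabhu, C. Schwiegelshohn, S. Shyam, and E. Waingarten. Coresets for capacitated clustering via dual concentration. arXiv:2611.09600.

[16] A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 2003.

[17] M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *IMRN*, 2015.

[18] M. Schmidt, C. Schwiegelshohn, and C. Sohler. Fair coresets and streaming algorithms for fair k-means. *WAOA*, 2019.

[19] L. G. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.

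[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proof of Lemma 7

Consider the real polynomial

$$g(z)=\mathbb E_{c\in Q}\,\mathbb E_u\Big[f_c(u)\prod_{i=1}^d(1+zu_ic_i)\Big],$$

and let $\mathcal M(t)=\max_{|z|=t}|g(z)|$.

**Upper bound.** For real $z\in[-1,1]$ the product is a probability density in $u$, so $0\le g(z)\le1$.

Now let $|z|\le1$, and split $f_c$ into its projection on $V$ and a remainder. The product has $L_2$ norm $(1+|z|^2)^{d/2}\le2^{d/2}$, so the remainder contributes at most $1$ to $|g(z)|$.

Take an orthonormal basis $(\phi_a)$ of $V$. Put $b_a(c)=\langle f_c,\phi_a\rangle$ on $Q$ and $b_a(c)=0$ elsewhere. In terms of Fourier coefficients, the projection contributes

$$\kappa^{-1}\sum_a\sum_{T\subseteq[d]}z^{|T|}\,\widehat{b_a}(T)\,\widehat{\phi_a}(T).$$

Its modulus is at most $\kappa^{-1}\sum_a\|b_a\|\le\sqrt r/\kappa$, since $\sum_a\|b_a\|^2\le1$. Thus $|g|\le R:=1+\sqrt r/\kappa$ on the unit disc.

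On the upper half-disc, the function $\omega(z)=\frac2\pi\arg\frac{1+z}{1-z}$ is bounded and harmonic. It equals $0$ on the diameter and $1$ on the arc, and $\omega(z)\le\frac4\pi\arctan|z|\le2|z|$. The maximum principle gives $\ln|g|\le\omega\ln R$. The lower half-disc is symmetric, so

$$\mathcal M(t)\le R^{2t}\qquad(0\le t\le1). \tag{4}$$

**Growth near zero.** Let $\nu$ be the distribution on $Q\times U$ proportional to $f_c(u)$. Put $Y=u\cdot c$ and $\tau=\sqrt{H/d}$. By the leaning conditions, $g(0)\ge e^{-H}$ and $\mathbb E_\nu Y\ge0.1\sqrt{Hd}$. Also,

$$\frac{g(z)}{g(0)}=\mathbb E_\nu\prod_i(1+zu_ic_i),\qquad \mathbb E_\nu e^{aY}\le e^{H+a^2d/2}\quad(a\in\mathbb R).$$

Define $\psi(\lambda)=\ln(\mathcal M(\lambda\tau)/g(0))$.

Let $|z|=\lambda\tau$ with $0<\lambda\le1$. The bound $|1\pm z|\le\exp(\pm\operatorname{Re}z+|z|^2/2)$ and Jensen's inequality give

$$\frac{|g(z)|}{g(0)}\le e^{\lambda^2H/2}\big(\mathbb E_\nu e^{Y\operatorname{Re}z/\lambda}\big)^\lambda\le e^{2\lambda H}.$$

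Hence $\psi(1/1600)\le H/800$.

For real $z=\lambda\tau\le1/2$, use $1+x\ge e^{x-x^2}$ for $|x|\le1/2$. Jensen's inequality gives $g(z)/g(0)\ge e^{(0.1\lambda-\lambda^2)H}$. Hence $\psi(1/20)\ge H/400$.

By the three-circles theorem, $\psi$ is convex in $\ln\lambda$. Every further multiplication of $\lambda$ by $80$ therefore raises $\psi$ by at least $H/800$. As $\psi$ is nondecreasing, $L=80^{1600}$ satisfies $\psi(L)\ge2H$.

Finally $L\tau\le1$, so (4) gives $e^H\le\mathcal M(L\tau)\le R^{2L\tau}$. Thus $\ln R\ge\sqrt{Hd}/(2L)$. □

## B Proof of Theorem 4

Let $\mathrm{OPT}_0\le\mathrm{OPT}$ be the unconstrained optimum. We first attach each record, on arrival, to a nearby *anchor*.

**Lemma 9.** *Given $\Lambda>0$, a one-pass procedure using $O(k\varepsilon^{-1}\log N\log n)$ words either aborts or builds anchor sets $A_1\subseteq A_2\subseteq\cdots\subseteq M$, with $A_t$ fixed at step $t$. If $\mathrm{OPT}_0/2\le\Lambda\le\mathrm{OPT}_0$, then with probability at least $0.96$ it does not abort and $\sum_t\rho(x_t,A_t)\le(1+\varepsilon)\mathrm{OPT}_0$.*

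*Proof.* Put $K=k\lceil\log_2N\rceil$ and $f=\varepsilon\Lambda/(100K)$. Give every point of $M$ weight $1/N$, and make $x_1$ an anchor.

At step $t$, let $R_t$ be the least radius for which the closed ball around $x_t$ has weight at least $1$. With probability $\pi_t=\min\{1,R_t/f\}$, perform an *update*: make $x_t$ an anchor and double all weights in the open ball of radius $R_t$. That ball had weight less than $1$. The weights are not stored, but recomputed from the list of updates.

Whenever the weight of a point grows by $\delta$, including at initialization, also make it an anchor with probability $\min\{1,\delta\ln(100n)\}$. These independent coins do not affect the weights. Given the history of the weights, a ball of weight at least $1$ has no anchor with probability at most $1/(100n)$. So with probability at least $0.99$, every $t$ satisfies $\rho(x_t,A_t)\le f\pi_t$.

Let $C^*$ be an optimal unconstrained center set. Call step $t$ *useful* if its open ball meets $C^*$. A weight is doubled only while it is below $1$, so there are at most $K$ updates at useful steps. Hence $\mathbb E\sum_{t\text{ useful}}\pi_t\le K$. Every other step has $f\pi_t\le R_t\le\rho(x_t,C^*)$. By Markov's inequality, with probability at least $0.99$,

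$$\sum_tf\pi_t\le\mathrm{OPT}_0+100fK\le(1+\varepsilon)\mathrm{OPT}_0.$$

The expected number of updates is at most $K+\mathrm{OPT}_0/f=O(K/\varepsilon)$. Each adds less than $1$ to the total weight, so the expected number of anchors is $O(K\varepsilon^{-1}\log n)$. Abort if either number exceeds $100$ times its bound. □

**Cells and Blocks** Run Lemma 9 for every power of two $\Lambda\in[1,n\Delta]$. One more run handles $\mathrm{OPT}_0=0$ by making each new point an anchor, up to $k$ of them.

In each run, let $r_t$ be $\rho(x_t,A_t)$ rounded up to a power of $1+\varepsilon$, with zero left unchanged. A *cell* consists of the records with the same profile, the same nearest anchor in $A_t$ under a fixed tie-breaking order, and the same $r_t$. A cell of radius $r$ has diameter at most $2r$.

Cut each cell into consecutive *blocks*. A block that starts after $T$ records of its cell holds at most $\max\{1,\lfloor\varepsilon T/k\rfloor\}$ records, and is filled before the next begins. There are $O(k\varepsilon^{-1}\log n)$ blocks per cell. For each, store its first position, its size, and $O(\varepsilon^{-2}\log(nN\Delta))$ independent reservoir samples. Together with the anchors' opening times, this lets us recover the block of any stream record from that record alone. The space is as claimed.

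Keep the surviving run that minimizes $\Psi=\sum_tr_t$. With probability at least $0.96$, we have $\Psi\le(1+\varepsilon)^2\mathrm{OPT}_0$.

Apply Hoeffding's inequality and a union bound over blocks and points of $M$. With probability at least $0.99$, the samples estimate the average distance from every block of radius $r$ to every point within $\varepsilon r$. They then estimate the cost of every solution that keeps blocks whole within $\varepsilon\Psi$. By exhaustive search, output the fair solution of this kind with least estimated cost.

It remains to show that a good solution of this kind exists.

**Lemma 10.** *For any labelling $\sigma^*$ of a cell with $T_0$ records, there is a labelling that is constant on blocks, has the same class sizes, and agrees with $\sigma^*$ on at least $(1/k-2\varepsilon)T_0$ records.*

*Proof.* Label the blocks from last to first. Suppose $T$ records remain. Let $d_j$ be the remaining demand of class $j$, and let $n_j$ count the remaining records with $\sigma^*$-label $j$. Both sequences sum to $T$. Define

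$$P=(\text{agreements so far})+\frac1T\sum_jd_jn_j,$$

omitting the second term when $T=0$. Initially $d_j=n_j$, so $P\ge T_0/k$.

Let the next block have $b$ records, of which $b_j$ have $\sigma^*$-label $j$. If $b=T$, then $b=1$ and the forced label leaves $P$ unchanged. Otherwise let $P_j$ be the value after choosing label $j$, allowing negative demands for the moment. Up to a term independent of $j$,

$$P_j=b_j-b\,\frac{n_j-b_j}{T-b}.$$

So any two of these values differ by at most $2b$.

Choose $j$ with probability $d_j/T$. The expected new demands are $d_j(T-b)/T$, which gives $\mathbb EP_j=P$. Labels with $d_j<b$ have total probability zero if $b=1$, and at most $kb/T\le\varepsilon$ otherwise. Hence some label with $d_j\ge b$ has $P_j\ge P-2\varepsilon b$. Use that label. The total decrease of $P$ is at most $2\varepsilon T_0$. □

Apply Lemma 10 in every cell to an optimal fair clustering. Each cell has a single profile, so fairness is preserved. Within a cell of radius $r$, pair the records entering a class with those leaving it. Each pair raises the cost by at most $2r$. The output therefore costs at most

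$$\mathrm{OPT}+2(1-1/k+2\varepsilon)\Psi+2\varepsilon\Psi\le(3-2/k+O(\varepsilon))\,\mathrm{OPT}.$$

**Fractional Rules** Treat each cell as one block, and split all its records in the same proportions. The proportions of the optimal clustering give agreement mass $\sum_jn_j^2/T_0\ge T_0/k$, so the same cost bound holds.

Fix the centers and the number of records of each profile in each cluster. Minimizing the estimated cost is then one transportation problem per profile. These have integral optima with at most $(\text{number of cells})+Gk$ nonzero entries in total. Searching only over such sparse solutions keeps the space near-linear in $Gk$.

Rescaling $\varepsilon$ proves both statements. □

## C Proof of Corollary 5

Let $M$ be the grid of spacing $1/\lceil n\sqrt d/\varepsilon\rceil$ in $[1,\Delta]^d$. With optimal centers, any clustering of integer points costs either $0$ or at least $1$. Restricting centers to $M$ therefore loses a factor of at most $1+\varepsilon$. After scaling distances, run the algorithm of Appendix B on $M$, with the following finer cells.

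Let $\Pi$ be an independent $d'\times d$ matrix of random signs divided by $\sqrt{d'}$, where $d'=O(\varepsilon^{-2}\log(k/\varepsilon))$. By [12], with probability at least $0.99$, it preserves within $1\pm\varepsilon$ the k-MEDIANS cost of every partition of the input into $k$ parts, with centers chosen optimally in each space.

Consider a record with anchor $a$ and $r_t>0$. Let $r'_t$ be the first of $r_t,2r_t,4r_t,\dots$ that is at least $\|\Pi(x_t-a)\|_2$. Subdivide its cell according to $r'_t$ and the grid cube of diameter $\varepsilon r'_t$ containing $\Pi(x_t-a)$. The operator norm of $\Pi$ is at most $\sqrt d$. By a volume bound, each cell thus has $O(\log(2d))\cdot O(1/\varepsilon)^{d'}$ subcells. This gives the stated space.

We have $\mathbb Er'_t\le3r_t$, so $\sum_tr'_t\le300\Psi$ with probability at least $0.99$. Apply Lemma 10 to an optimal fair clustering in each subcell. The result is fair and keeps blocks whole. Its projected cost exceeds that of the optimal clustering by at most $\varepsilon\sum_tr'_t=O(\varepsilon)\,\mathrm{OPT}$.

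By [12], its cost in the original space is $(1+O(\varepsilon))\,\mathrm{OPT}$. The exhaustive search loses at most a further $2\varepsilon\Psi$. Rescaling $\varepsilon$ completes the proof. □
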